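# Learning Prices and Purchase Deadlines without Overlap

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller who attaches a deadline to an offer sees the purchase decision only if it arrives in time. Bekci (2026) obtained regret $\tilde O(T^{2/3})$ under this censoring, assuming that every offer is answered with probability bounded away from zero (overlap) and that the timing likelihood is uniformly curved. We remove both assumptions. We require that demand among responders is a nonincreasing function of price minus a bounded valuation index, that this function is Lipschitz or equals one at the lowest price, and that response probabilities and expected holding costs are Lipschitz in price. For a known model class of metric entropy $H$, a menu of $L$ deadlines of length at most $\bar\mu$, bounded per-offer costs, and adaptive contexts, our policy has regret
$$\tilde O\big((LH)^{1/3}T^{2/3}+\bar\mu H\big).$$
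We construct classes on which no policy does better, up to logarithmic factors. For linear valuations in dimension $d$ and generalized linear timing in dimension $d'$, one has $H=\tilde O(d+d')$. The policy enumerates a cover of the class, so its running time is exponential in the dimension.

## 1. Introduction

Many time-limited offers are never answered. Some customers ignore high quotes, and others cannot decide within any window the seller is willing to hold open. A seller who learns from such offers must expect that some combinations of customer, price, and deadline reveal nothing about demand.

Bekci (2026) introduced a model of this problem and proved that his algorithm, COPDE, has regret $\tilde O(T^{2/3})$. COPDE estimates the valuation index from uniformly random prices, weighting each sale by the inverse of its estimated response probability. This requires all response probabilities to exceed some $\pi_{\min}>0$, and the timing loss to have curvature at least some $\kappa>0$. With the thresholds of his Theorem 1, the exploration terms of the bound are of order
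$$\bar\mu\,\big(\pi_{\min}^{-2}\,d^{2/3}+\kappa^{-2}\,(d')^{2/3}\big)\,T^{2/3}. \tag{1}$$
These constants matter even in his canonical exponential timing model. There the curvature formula of his Appendix EC.3 gives $\kappa=O(\bar\mu^2e^{-\bar\mu})$, so (1) is vacuous once deadlines span more than a constant times $\log T$ arrivals.

Without overlap, the uniform-price estimator is unavailable and the valuation index need not be identified. Demand observations can then no longer be pooled by their distance from an estimated index. We pool them by *demand level* instead. For each level, the seller collects reference offers at which the purchase probability crosses that level. It finds them by marking down offers that already look attractive, staying where customers respond. A markdown costs about the width of the price range over which demand stays near the level. These widths have a bounded sum, so all levels together cost about as much as one.

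**Main Contributions.**

1. *Regret without overlap or curvature.* Under Assumption 1 below, Theorem 1 gives regret $\tilde O((LH)^{1/3}T^{2/3}+\bar\mu H)$. Response probabilities may equal zero or one, and the valuation shock need not be centered or bounded.
2. *Better dependence on dimension and delay.* In Bekci's model, the bound is $\tilde O((L(d+d'))^{1/3}T^{2/3}+\bar\mu(d+d'))$. The dimension exponent falls to $1/3$, and the longest deadline no longer multiplies $T^{2/3}$.
3. *A matching lower bound.* The earlier lower bound concerns $T$ alone. Theorem 2 shows that, in the worst case over classes satisfying Assumption 1, our rate is jointly optimal in $T$, $L$, $H$, and $\bar\mu$, up to logarithms.

**Table 1. Regret with linear valuations and an unknown demand curve, up to logarithms.**

| Paper | Contexts | Censoring | Regret |
|---|---|---|---|
| Tullii et al. (2024) | adaptive | none | $(dT)^{2/3}$ |
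| Gong et al. (2026a) | i.i.d. | none | $d^{1/3}T^{2/3}$ |
| Xu and Wang (2026) | i.i.d. | none | $\mathrm{poly}(d)\,T^{2/3}$ |
| Bekci (2026) | adaptive | Lipschitz in price, overlap, curvature | (1) plus further terms |
| This paper (exponential time) | adaptive | Lipschitz in price | $(L(d+d'))^{1/3}T^{2/3}+\bar\mu(d+d')$ |

Section 2 reviews earlier work. Sections 3 and 4 give the model and the policy, and Section 5 states the regret bounds. Section 6 records two extensions, and Section 7 concludes. Full proofs are in the appendix.

## 2. Literature Review

**Contextual pricing.** The $T^{2/3}$ barrier goes back to Kleinberg and Leighton (2003). Xu and Wang (2022) obtain $\tilde O(T^{3/4})$ for arbitrary bounded noise, using the fact that a small markdown loses little revenue. We use this fact too. The $T^{2/3}$ results in Table 1, and the smooth-demand results of Gong et al. (2026b), estimate the valuation index from uniform prices, which heavy censoring prevents. Xu and Wang (2026) charge probes to jumps of the demand curve, whose heights have a bounded sum. Our accounting by widths is a counterpart of that argument.

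**Delayed and censored feedback.** Joulani et al. (2013) and Levy et al. (2025) study learning with delays. Vernade et al. (2017) and Guinet et al. (2023) study bandits with censored outcomes. Bekci (2026) makes the observation window a pricing decision and is the closest work. Our use of alternating blocks adapts the interleaving device of Weinberger and Ordentlich (2002).

**Forecasting and exploration.** Our forecasters aggregate pairwise tests, an idea from Le Cam (1973) and Birgé (1983). Wu et al. (2023) develop online versions, including a multiplicative update over all pairs. We need a variant for clipped, censored, and delayed targets, and prove it directly. Requiring accuracy separately at each level is in the spirit of multicalibration (Hébert-Johnson et al. 2018). We also use inverse-gap weighting (Abe and Long 1999, Foster and Rakhlin 2020).

## 3. Model Formulation

**Offers and feedback.** We follow the protocol of Bekci (2026). In period $t\le T$, the seller sees a context $x_t$, which may depend on the entire past. It posts $a_t=(p_t,\mu_t)\in\mathcal P\times\mathcal M$. Here $\mathcal P=[\underline p,\bar p]\subseteq[0,1]$, and $\mathcal M$ is a set of $L$ positive integers with maximum $\bar\mu$.

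The customer has a purchase decision $y_t\in\{0,1\}$ and a response delay $d_t$. Define
$$w_t=\mathbb 1\{d_t\le\mu_t\},\qquad B_t=w_ty_t,\qquad K_t=\bar h\min\{d_t,\mu_t\},$$
where $\bar h$ is the holding-cost rate. Profit is $p_tB_t-K_t$. We choose the currency unit so that $\bar h\bar\mu\le1$, and all constants refer to this unit.

The seller knows $(w_t,B_t,K_t)$ from period $t+\mu_t+1$ on. The cost $K_t$ is known because a timely response is seen when it arrives. COPDE does not use this quantity, but our policy does.

Let $\mathcal G_t$ contain $x_t$ and all randomness of earlier periods, whether observed yet or not.

**Assumption 1.**

1. *(Means.)* Given $\mathcal G_t$ and $a_t=a=(p,\mu)$, the variables $w_t,B_t,K_t$ have means
$$\Psi(x_t,a),\qquad \Psi(x_t,a)\,D\big(p-v(x_t,\mu)\big),\qquad c(x_t,a).$$
The unknown function $D:\mathbb R\to[0,1]$ is nonincreasing. The triple $(v,\Psi,c)$ belongs to a known class $\mathcal F$ of triples with values in $[-R,R]\times[0,1]^2$, where $R\ge1$.
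2. *(Timing.)* The functions $\Psi$ and $c$ are $L_p$-Lipschitz in $p$.
3. *(Demand.)* Either (a) $D$ is $L_D$-Lipschitz with $L_D\ge1$, or (b) $D(\underline p-v(x,\mu))=1$ for all $x,\mu$. In case (b), $D$ may jump, and we set $L_D=T^2$.

The seller knows $R$, $L_p$, $L_D$, and which case applies.

**Regret and complexity.** Expected profit is $r(x;a)=p\Psi(x,a)D(p-v(x,\mu))-c(x,a)$, and
$$\mathrm{Regret}_T=\sum_{t\le T}\Big[\sup_a r(x_t;a)-r(x_t;a_t)\Big].$$
Put $\Lambda=L_p+2$ and $\alpha=1/(\Lambda L_DT^2)$. Let $\mathcal N\subseteq\mathcal F$ be a finite $\alpha$-cover in the supremum norm, and set
$$H=\log|\mathcal N|+\log(R/\alpha).$$

**Remark 1.** The *linear specification* has $v=x^\top\theta$, $\Psi=g_\mu(h^\top\psi)$, and $c=\bar h\,c_\mu(h^\top\psi)$. Here $\theta\in\mathbb R^d$ and $\psi\in\mathbb R^{d'}$ are unknown, while the feature map $h=h(x,p,\mu)$ and the Lipschitz links are known. Covering the parameter balls gives $H=\tilde O(d+d')$, with norms, link slopes, and $L_D$ inside the logarithm.

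Bekci's Assumption 1 implies ours. In his notation, take $R=\max\{1,B^2\}$ and $L_p=BL_h\max\{L_g,\bar hL_C\}$. For exponential timing, $L_g\le1$ and $\bar hL_C\le1$ for every deadline menu.

## 4. Proposed Algorithm

We call the policy Level-Anchored Offers (LAO). Assume $LH<T$, since otherwise Theorem 1 is trivial. A number is *dyadic* if it is an integer power of two. Let $\varepsilon$ be the largest dyadic number at most $(LH/T)^{1/3}$, and put
$$J=1+\log_2(1/\varepsilon),\qquad \Gamma=H(\varepsilon^{-2}+\bar\mu),\qquad N=\lceil C_0J\Gamma\rceil,$$
where $C_0$ is a sufficiently large absolute constant. Throughout, $C$ denotes an absolute constant, and $\lesssim$ hides absolute constants and powers of $J=O(\log T)$.

**Action discretization.** Let $\mathcal A$ consist of the offers with price in $\underline p+\alpha\mathbb Z$. Round the valuation functions in $\mathcal N$ to the same lattice. All offsets $p-v(x,\mu)$ then lie in $\mathcal Z=\alpha\mathbb Z\cap[-R-2,R+2]$.

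The coarse grid $\mathcal A_0\subseteq\mathcal A$ keeps every $\lfloor\varepsilon/(\Lambda\alpha)\rfloor$-th price, starting from $\underline p$. Thus $|\mathcal A_0|\le3L\Lambda/\varepsilon$.

LAO replaces $K_t$ by a Bernoulli draw with mean $K_t$. In case (b), it implements a chosen price $p$ by posting $\max\{\underline p,p-\nu_t\}$, with $\nu_t$ uniform on $[0,T^{-2}]$.

Appendix EC.4 reduces the analysis to the *lattice model*. In this model, the three means are given exactly by some $(v^\circ,\Psi^\circ,c^\circ)\in\mathcal N$ and a nonincreasing $D^\circ$, and $\Psi^\circ,c^\circ$ are $\Lambda$-Lipschitz in price on $\mathcal A$. All lemmas refer to the lattice model. We write $\Psi_t(a)$, $c_t(a)$, and $r_t(a)$ for its response probability, cost, and profit at $x_t$, and set
$$z_t(a)=p-v^\circ(x_t,\mu),\qquad m_t(a)=D^\circ(z_t(a)).$$
Since demand is monotone, markdowns lose little:
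$$r_t(p',\mu)\ge r_t(p,\mu)-3\Lambda(p-p')\qquad(p'\le p). \tag{2}$$
The same inequality holds for $r$. We denote the distribution of the period-$t$ offer by $\pi_t$.

**Tournaments.** A *target* is an observed pair $(Y_t,Z_t)\in[0,1]^2$ whose means, given $\mathcal G_t$ and $a_t=a$, are $\omega_t(a)\eta_t(a)$ and $\omega_t(a)$. We forecast $\eta_t(a)\in[0,1]$. There are three targets:

- $(w_t,1)$, with $\eta_t=\Psi_t$ and $\omega_t=1$;
- $(K_t,1)$, with $\eta_t=c_t$ and $\omega_t=1$;
- $(B_t,w_t)$, with $\eta_t=m_t$ and $\omega_t=\Psi_t$.

A *tournament* has a target, a resolution $\Delta\le1$, and a finite hypothesis set $\mathcal E$. Before the offer is drawn, each $e\in\mathcal E$ reports a number $o_t^e(a)$ for every $a$. All reports for $a$ lie in a common closed interval $I_t(a)\subseteq[0,1]$. The output is a weighted median of the reports, chosen among them.

Hypotheses $e,e'$ *conflict* at $a$ if their reports differ by at least $4\Delta$. If they conflict at $a_t$, with reports $o$ and $o'$, let
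$$X_t(e,e')=\operatorname{sign}(o-o')\Big(Y_t-\frac{o+o'}2Z_t\Big).$$
Otherwise let $X_t(e,e')=0$.

Time is split into blocks of $\bar\mu$ periods. Weights are fixed within each block and are uniform in blocks 1 and 2. All feedback from block $i$ arrives before block $i+2$, whose weights are
$$W_{i+2}(e)=W_i(e)\sum_{e'}\frac{2\,W_i(e')}{1+\exp(-S_i(e,e'))},\qquad S_i=\frac\Delta8\sum_{t\in\text{block }i}X_t. \tag{3}$$
Antisymmetry of $S_i$ keeps the total weight equal to one.

Write $[\eta]_I$ for the projection of $\eta$ onto $I$. A hypothesis is *accurate* in period $t$ if its report at every $a$ is within $\Delta$ of $[\eta_t(a)]_{I_t(a)}$. The tournament *misses* $a$ if its output is more than $5\Delta$ from this projection. Let
$$M_t=\sum_{a\text{ missed}}\pi_t(a)\omega_t(a).$$

**Lemma 1.** *Fix any policy and $e^*\in\mathcal E$, and let $H_{\mathcal E}=\log(2|\mathcal E|T^2)$. With probability at least $1-T^{-2}$, if $e^*$ is accurate in every period, then for all $\rho>0$,*
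$$\#\{t:M_t\ge\rho\}\le CH_{\mathcal E}\Big(\frac1{\rho\Delta^2}+\bar\mu\Big),\qquad \sum_tM_t\le CH_{\mathcal E}\big(\Delta^{-2}+\bar\mu\big).$$

**Forecasting timing and demand.** For each target and offer, start from $q=0$. For $\Delta=\frac12,\frac14,\dots,\varepsilon$ in turn, replace $q$ by the output of a resolution-$\Delta$ tournament with interval $I=[q-10\Delta,q+10\Delta]\cap[0,1]$. The tournaments are as follows.

- For each of $\Psi$ and $c$, there is one tournament per resolution. Each member of $\mathcal N$ reports its own prediction, projected onto $I$ and rounded down to $\Delta\mathbb Z$.
- For demand, there is one tournament for each pair $(\Delta,q)$ with $q\in2\Delta\mathbb Z\cap[0,1]$, and it runs in every period. A hypothesis consists of a valuation function $v$ from $\mathcal N$ and a nonincreasing map $\mathcal Z\to I\cap\Delta\mathbb Z$. It reports the value of this map at $p-v(x_t,\mu)$.

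Each such map takes at most 21 values, so there are at most $(|\mathcal Z|+1)^{20}$ of them. Every tournament therefore has $H_{\mathcal E}\le CH$. Each also has an always accurate hypothesis, obtained by projecting and rounding the truth.

Call the final forecasts $\hat\Psi_t,\hat c_t,f_t$, and put
$$\hat r_t=p\hat\Psi_tf_t-\hat c_t,\qquad \hat V_t=\max_{a\in\mathcal A}\hat r_t(a),\qquad \mathrm{gap}_t=\hat V_t-\hat r_t.$$
The *timing error* is $\max\{|\hat\Psi_t-\Psi_t|,|\hat c_t-c_t|\}$. An offer is *$(j,\Delta)$-misplaced* if either $f_t\ge j$ and $m_t<j-\Delta$, or $f_t<j$ and $m_t>j+\Delta$.

Let $\Omega$ be the event that the conclusion of Lemma 1 holds for all tournaments, including the alarm tournaments below. There are $O(T)$ of them, so $\mathbb P(\Omega)\ge1-O(1/T)$.

**Lemma 2.** *On $\Omega$, the following hold for all $\rho>0$, $\Delta\ge5\varepsilon$, and $j\in[0,1]$.*

*(i) $\sum_t\sum_a\pi_t(a)|\hat r_t(a)-r_t(a)|\lesssim\varepsilon T+\Gamma$.*

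*(ii) At most $CJH(\rho^{-1}\Delta^{-2}+\bar\mu)$ periods contain an offer with $\pi_t(a)\ge\rho$ and timing error above $\Delta$.*

*(iii) At most $CJH(\rho^{-1}\Delta^{-2}+\bar\mu)$ periods contain a $(j,\Delta)$-misplaced offer with $\pi_t(a)\Psi_t(a)\ge\rho$.*

**Candidates and anchors.** A *type* is a dyadic pair $(s,\Delta)$ with $s\le1$, $\Delta\le1/32$, and $s\Delta\ge8\varepsilon$. There are at most $J^2$ types. An offer $a\in\mathcal A$ is a *candidate* of this type if
$$\hat\Psi_t(a)\ge s,\qquad \mathrm{gap}_t(a)\le216\,s\Delta,\qquad f_t(a)+25\Delta\le1.$$

Split the prices into intervals of length $s/(4\Lambda)$. An interval paired with a deadline is a *cell*, and there are $n_s\le5L\Lambda/s$ cells. Within a cell, $\Psi_t$ varies by at most $s/4$. For each type, the cheapest candidate in a cell is called its *sentinel*.

For each type and each level $j\in\Delta\mathbb Z\cap(0,1]$, LAO keeps a list of records $(x,p,\mu)$, called an *anchor*. The anchor is *complete* once it has $N$ records. In that case, let $\zeta_j(v)$ be a median of $p-v(x,\mu)$ over the records.

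For a candidate $a$, let $j_0$ be the smallest multiple of $\Delta$ strictly above $f_t(a)$, and let $I=[j_0,j_0+24\Delta]$. The candidate is *ready* if all 25 anchors of its type with levels in $I$ are complete.

**Requests.** A candidate of type $(s,\Delta)$ may issue one of two *requests*. Both have size $s\Delta$.

- *Alarm.* Each type has a demand tournament of resolution $2\Delta$ whose hypotheses are the valuation functions in $\mathcal N$. At a ready candidate, its interval is $I$. Hypothesis $v$ reports the largest $j\in I\cap\Delta\mathbb Z$ with $p-v(x_t,\mu)\le\zeta_j(v)$, or $j_0$ if there is none. At all other offers the interval is $\{0\}$. A ready candidate $a$ issues an alarm, naming $a$, if the output is at least $j_0+12\Delta$.
- *Probe.* Suppose $a$ is not ready. Let $j$ be the lowest incomplete level in $I$, and let $\tilde a$ be the sentinel of its cell. If $f_t(\tilde a)\ge j$, then since $f_t(a)<j$, the cell contains offers $a^-,a^+$ with consecutive lattice prices $p^-<p^+\le p$ such that $f_t(a^-)\ge j>f_t(a^+)$. In this case $a$ issues a probe for level $j$, naming $a,a^-,a^+$.

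**Algorithm 1 (LAO).** In each period:

1. Compute the forecasts, candidates, sentinels, and requests.
2. Select a request of largest size, if one exists, and give probability $1/8$ to each offer it names. If it is a probe, append $(x_t,a^-)$ to its anchor.
3. Add probability $\varepsilon/\big(4|\mathcal A_0|(\varepsilon+\mathrm{gap}_t(a))\big)$ to each $a\in\mathcal A_0$.
4. For each type, add probability $\varepsilon/(4J^2n_ss\Delta)$ to each sentinel.
5. Give the remaining probability to a maximizer of $\hat r_t$, and draw the offer.

Steps 2–4 assign at most $\frac38+\frac14+\frac14<1$ in total. Let $\delta_t$ be the size of the selected request, and let $\ell_t=p-p^-$ if it is a probe. Both are zero when undefined.

The next two lemmas show that anchors are reliable and cheap.

**Lemma 3.** *On $\Omega$, every complete anchor satisfies, for all $z\in\mathcal Z$,*
$$z\le\zeta_j(v^\circ)\ \Rightarrow\ D^\circ(z)\ge j-\Delta,\qquad z>\zeta_j(v^\circ)\ \Rightarrow\ D^\circ(z)\le j+\Delta.$$
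*Consequently, $v^\circ$ is always accurate in every alarm tournament.*

**Lemma 4.** *On $\Omega$, $\sum_t\delta_t\lesssim\Gamma$ and $\sum_t\ell_t\lesssim R\Gamma$.*

**Computational complexity.** LAO runs in time polynomial in $T$, $L$, $R/\alpha$, and $|\mathcal N|$. For the linear specification, this is exponential in $d+d'$.

## 5. Regret Analysis

**Theorem 1.** *Let $T\ge2$. Under Assumption 1, with probability at least $1-O(\Lambda/T)$, LAO satisfies*
$$\mathrm{Regret}_T\le\tilde O\Big(\Lambda R\,\big[(LH)^{1/3}T^{2/3}+\bar\mu H\big]\Big),$$
*where $\tilde O$ hides only absolute constants and powers of $\log T$.*

*Proof sketch.* Lemmas 2 and 4 show that LAO earns nearly $\hat V_t$ on average. It remains to rule out an offer that is much better than forecast. Inverse-gap weighting exposes timing errors at such an offer. For a demand error, there are three possibilities:

- The anchors just above the forecast are complete. The only unknown is then $v^\circ$, and one alarm tournament detects errors at all levels of that type.
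- An anchor is missing and a markdown reaches its level. A probe is then available.
- The sentinel's forecast is also below that level. By monotonicity the sentinel is misplaced too, and sentinels are few enough to sample often.

Appendix EC.4 gives the full proof. ∎

Remark 1 now yields the improvement of Bekci's Theorem 1.

**Corollary 1.** *For the linear specification under Assumption 1, with $R$ and $L_p$ fixed, with probability at least $1-O(1/T)$,*
$$\mathrm{Regret}_T=\tilde O\big((L(d+d'))^{1/3}T^{2/3}+\bar\mu(d+d')\big).$$
*The bound involves neither $\pi_{\min}$ nor $\kappa$.*

In particular, for fixed $L,d,d'$, the rate $\tilde O(T^{2/3})$ persists for deadlines as long as $T^{2/3}$ periods.

### 5.1. Rate optimality

**Theorem 2.** *Let $1\le n\le T$, $1\le L\le\bar\mu$, and $\mathcal M=\{\bar\mu-L+1,\dots,\bar\mu\}$. There is a class $\mathcal F$ of linear specifications with $d=1$, $d'=3n$, and $\log|\mathcal F|\le n\log(2LT)$, satisfying Assumption 1 with $R=L_p=1$ and $L_D=2$, on which every policy has worst-case expected regret at least*
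$$c_0\min\big\{T,\ (Ln)^{1/3}T^{2/3}+\bar\mu n\big\}.$$
*Here $c_0>0$ is an absolute constant.*

Regret never exceeds $2T$, so Theorem 1 is optimal up to logarithms for fixed $\Lambda$ and $R$. So is Corollary 1 when $d=O(d')$, for example when the timing features include the context. The construction uses a link with a flat part. It therefore does not determine the best dimension dependence when a curvature bound is also assumed.

## 6. Deadline-Augmented Purchase Propensity and Selective Response

Assumption 1 lets $v$ depend on the deadline. Corollary 1 therefore covers the augmented model in Section 6 of Bekci (2026), with $d$ replaced by the augmented dimension. His offset-coverage condition is not needed.

Responses may also depend on the i.i.d. valuation shock $\xi_t$. Suppose the response probability given $\xi_t$ is $\Psi(x,a)\varphi(\xi_t)$, for an unknown $\varphi\ge0$ with $\mathbb E\varphi(\xi)=1$. Then $B_t$ has the required mean, with $D(z)=\mathbb E[\varphi(\xi)\mathbb 1\{\xi\ge z\}]$. Theorem 1 applies whenever the rest of Assumption 1 holds.

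## 7. Conclusion

Under Assumption 1, the $T^{2/3}$ rate for learning prices and deadlines requires neither overlap nor a curved timing likelihood. The number of deadlines and the model complexity enter the leading term through a cube root, while deadline length adds a separate cost. Both effects are unavoidable in the worst case. Whether a polynomial-time policy can attain the same bound remains open.

## Appendix

### EC.1. Proof of Lemma 1

We may assume that $e^*$ is always accurate. Accuracy in period $t$ is $\mathcal G_t$-measurable, so from its first failure onward we can replace all intervals by $\{0\}$ and all reports by zero. This changes nothing on the event of interest.

**One rival.** Fix a block and a hypothesis $e$, and write $X_t=X_t(e^*,e)$. Suppose the two conflict at $a$, with reports $o^*\ge o+4\Delta$. Then $[\eta]_I\ge o^*-\Delta>\min I$, so
$$\eta\ge[\eta]_I\ge\frac{o^*+o}2+\Delta.$$
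The opposite order is symmetric. Hence, given $\mathcal G_t$ and a conflict at $a_t=a$,
$$\mathbb EX_t\ge\Delta\omega_t(a),\qquad |X_t|\le1,\qquad \mathbb EX_t^2\le\mathbb E(Y_t+Z_t)\le2\omega_t(a).$$

Let $n_t(e)$ be the sum of $\pi_t(a)\omega_t(a)$ over the offers at which the two conflict. Since $\exp(-x)\le1-x+x^2$ for $|x|\le1$,
$$\mathbb E[\exp(-\Delta X_t/4)\mid\mathcal G_t]\le\exp(-\Delta^2n_t(e)/8).$$
Summing over the block, put $S_e=\frac\Delta8\sum X_t$ and $u_e=\frac{\Delta^2}{16}\sum n_t(e)$. Then $Q_e=\exp(2u_e-2S_e)$ has mean at most one, conditionally on the start of the block.

Let $b_e=\min\{u_e,1\}/8$. Applying the arithmetic–geometric mean inequality to $\exp(b_e-S_e)=\sqrt{Q_e}\exp(b_e-u_e)$ gives
$$\exp(b_e)\,\frac{1+\exp(-S_e)}2\le\frac{2\exp(b_e)+\exp(2b_e-2u_e)+Q_e}4\le\frac{3+Q_e}4. \tag{4}$$
For the last step, $2\exp(u/8)+\exp(-7u/4)$ is convex and at most 3 at both $u=0$ and $u=1$. For $u_e>1$, the sum of the first two terms is smaller than at $u_e=1$.

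**All rivals.** Let $W$ be the block's weights and $W^+$ their update. By (3) and Jensen's inequality, applied to the logarithm and then to the exponential,
$$\exp\Big(\sum_eW(e)b_e\Big)\frac{W(e^*)}{W^+(e^*)}\le\sum_eW(e)\exp(b_e)\frac{1+\exp(-S_e)}2.$$
By (4), the right side has conditional mean at most one.

Multiply over the blocks of one parity. The weight ratios telescope to at least $1/|\mathcal E|$. Markov's inequality, applied to each parity, gives with probability at least $1-T^{-2}$
$$\sum_{\text{blocks}}\sum_eW(e)b_e\le2H_{\mathcal E}.$$

**Misses.** At a missed offer, the median is more than $4\Delta$ from the report of $e^*$. At least half of the weight therefore conflicts with $e^*$ there.

Let $\bar M$ be the block sum of $M_t$, and let $n'_e\le\bar M$ be the part contributed by offers at which $e$ conflicts with $e^*$. Then $\sum_eW(e)n'_e\ge\bar M/2$. If $\bar M>0$, concavity gives
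$$b_e\ge\frac{n'_e}{\bar M}\cdot\frac{\min\{1,\Delta^2\bar M\}}{128}.$$
Therefore
$$\sum_{\text{blocks}}\min\{1,\Delta^2\bar M\}\le512H_{\mathcal E}.$$
The blocks with $\Delta^2\bar M\ge1$ contain at most $512H_{\mathcal E}\bar\mu$ periods, each with $M_t\le1$. Over the other blocks, $\sum M_t\le512H_{\mathcal E}/\Delta^2$. Both claims follow. ∎

### EC.2. Proof of Lemma 2

Fix a target, a period, and an offer. Call the first tournament in the refinement that misses the offer its *fault*.

Until a miss occurs, induction shows that the center $q$ entering resolution $\Delta$ satisfies $|q-\eta|\le10\Delta$, so that $\eta\in I$. Without a fault, the final forecast $\hat\eta$ is thus within $5\varepsilon$ of $\eta$. If the fault has resolution $\Delta$ and center $q$, the remaining moves total at most $10\Delta(1+\frac12+\cdots)$. Hence
$$|\eta-q|\le10\Delta,\qquad|\hat\eta-q|\le20\Delta,\qquad|\hat\eta-\eta|\le30\Delta. \tag{5}$$

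(i) We have
$$|\hat r_t-r_t|\le|\hat\Psi_t-\Psi_t|+|\hat c_t-c_t|+\Psi_t|f_t-m_t|.$$
Forecasts without a fault contribute at most $15\varepsilon T$. Resolution $\Delta$ has at most $4/\Delta$ forecasting tournaments. By (5) and Lemma 1, each contributes at most $30\Delta\sum_tM_t\le C\Delta\Gamma$. Sum over the resolutions.

(ii) A timing error above $\Delta$ requires a miss by a timing tournament of resolution above $\Delta/30$, which then has $M_t\ge\rho$. Apply Lemma 1 to these at most $2J$ tournaments.

(iii) A misplaced offer has $|f_t-m_t|>\Delta$, so it has a demand fault $(\Delta',q)$ with $\Delta'>\Delta/30$. The level $j$ lies between $f_t$ and $m_t$, so (5) gives $|q-j|\le20\Delta'$. This leaves at most 21 centers per resolution. Apply Lemma 1 to these at most $21J$ tournaments. ∎

### EC.3. Anchors and Requests

Call a selected request of type $(s,\Delta)$ *weak* if its issuing candidate has $\Psi_t(a)<3s/4$. That candidate has timing error above $s/4$ and probability at least $1/8$. By Lemma 2(ii), each type has at most $CJ\Gamma$ weak requests.

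If a selected request is not weak, every offer $b$ that it names lies in the cell of $a$. Thus $\Psi_t(b)\ge s/2$, and
$$\pi_t(b)\Psi_t(b)\ge s/16. \tag{6}$$
We repeatedly use $s\Delta^2\ge\varepsilon^2$.

**Proof of Lemma 3.** Call a record for level $j$ *good* if, in the period it was added, $m_t(a^-)\ge j-\Delta$ and $m_t(a^+)\le j+\Delta$.

If a record is not good, then $a^-$ or $a^+$ was $(j,\Delta)$-misplaced. By (6), Lemma 2(iii), and the count of weak requests, an anchor has at most $CJ\Gamma$ such records. The constant does not depend on $C_0$. For large $C_0$, more than half of the records in a complete anchor are therefore good.

Consequently, some good record has offset $z'\ge\zeta_j(v^\circ)$, and some good record has offset $z''\le\zeta_j(v^\circ)$. If $z\le\zeta_j(v^\circ)$, then $D^\circ(z)\ge D^\circ(z')\ge j-\Delta$. If $z>\zeta_j(v^\circ)$, then $z\ge z''+\alpha$, so $D^\circ(z)\le D^\circ(z''+\alpha)\le j+\Delta$.

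Now let $o$ be the report of $v^\circ$ at a ready candidate. Either $o=\min I$, or the first implication gives $m_t\ge o-\Delta$. Either $o=\max I$, or the second implication at level $o+\Delta$ gives $m_t\le o+2\Delta$. Thus $|o-[m_t]_I|\le2\Delta$, which is accuracy at resolution $2\Delta$. At all other offers, accuracy is trivial. ∎

**Proof of Lemma 4.** It suffices to treat one type $(s,\Delta)$. Weak requests contribute $\lesssim\Gamma$ to both sums, so we consider only the others.

*Sizes.* There are $1/\Delta$ levels, each probed at most $N$ times. Probe sizes therefore sum to at most $N$.

At a selected alarm, there are two possibilities. If the alarm tournament misses $a$, then (6) and Lemmas 1 and 3 bound the number of such periods by $C\Gamma$. Otherwise $[m_t(a)]_I\ge j_0+2\Delta$, so $a$ is $(j_0,\Delta)$-misplaced. By Lemma 2(iii), this happens $\lesssim\Gamma$ times per level. Alarm sizes therefore sum to $\lesssim s\Delta\cdot\Gamma/\Delta\le\Gamma$.

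*Markdowns.* Let $\lambda(q,\rho)$ be the length of the set
$$\{z\in[-R-2,R+2]:|D^\circ(z)-q|\le\rho\},$$
which is an interval by monotonicity. For any $\Delta'>0$ and positive integer $k$, counting how often each point is covered gives
$$\sum_{q\in\Delta'\mathbb Z}\lambda(q,k\Delta')\le(2k+1)(2R+4). \tag{7}$$
A probe for level $j$ satisfies $\ell_t=z_t(a)-z_t(a^+)+\alpha$ and
$$f_t(a)\ge j-25\Delta,\qquad f_t(a^+)<j,\qquad m_t(a)\le m_t(a^+). \tag{8}$$

First suppose that neither $a$ nor $a^+$ has a demand fault of resolution above $\Delta$. Both demand forecasts then err by at most $30\Delta$. By (8), both true demands lie within $55\Delta$ of $j$, so $\ell_t\le\lambda(j,55\Delta)+\alpha$. Each level is probed at most $N$ times, so (7) bounds the sum of these $\lambda$ terms by $CRN$.

Otherwise, choose $b\in\{a,a^+\}$ whose demand fault $(\Delta',q)$ has the largest resolution, so that $\Delta'>\Delta$. Both forecasts err by at most $30\Delta'$, and (8) gives
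$$0\le m_t(a^+)-m_t(a)\le85\Delta'.$$
Also $|m_t(b)-q|\le10\Delta'$ by (5). Hence $\ell_t\le\lambda(q,95\Delta')+\alpha$. By (6) and Lemma 1, each pair $(\Delta',q)$ arises in at most $C\Gamma$ periods. Summing over $q$ by (7), and then over $\Delta'$, bounds these $\lambda$ terms by $CJR\Gamma$.

Finally, the $\alpha$ terms total at most $\alpha T\le1$. ∎

### EC.4. Proofs for the Regret Upper Bound

Let $a_t^*$ maximize $r_t$ over $\mathcal A_0$, and put $G_t=r_t(a_t^*)-\hat V_t$.

**Lemma EC.1.** *On $\Omega$, $\sum_tG_t\lesssim\varepsilon T+H(L\Lambda\varepsilon^{-2}+\bar\mu)$.*

*Proof.* Periods with $G_t<2^{11}\varepsilon$ contribute $O(\varepsilon T)$. In any other period, write $a=a_t^*$ and
$$U=r_t(a)-\hat r_t(a)=G_t+\mathrm{gap}_t(a)\in[G_t,2].$$
Step 3 of the algorithm gives
$$\pi_t(a)\ge\frac{\varepsilon^2}{24L\Lambda U}. \tag{9}$$

*Case 1: the timing error at $a$ exceeds $U/16$.* Fix a dyadic $\delta\ge2^{11}\varepsilon$. By (9) and Lemma 2(ii), the number of such periods with $\delta\le U<2\delta$ is
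$$\lesssim H\Big(\frac{L\Lambda}{\varepsilon^2\delta}+\bar\mu\Big).$$
Each contributes at most $2\delta$. Summing over $\delta$ gives the required bound.

In the remaining periods, evaluate at $a$ the identity
$$U=p(\Psi_t-\hat\Psi_t)m_t+p\hat\Psi_t(m_t-f_t)+\hat c_t-c_t.$$
It yields $\hat\Psi_t(m_t-f_t)\ge U/2$. Choose dyadic $s$ and $\Delta$ with
$$s\le\hat\Psi_t(a)<2s,\qquad 108\,s\Delta\le U<216\,s\Delta.$$
Then $s>U/4$, so the timing error is below $s/4$, and
$$\Psi_t(a)\ge3s/4,\qquad m_t(a)\ge f_t(a)+27\Delta. \tag{10}$$
In particular, $\Delta\le1/32$ because it is dyadic. Also $s\Delta\ge8\varepsilon$ and $\mathrm{gap}_t(a)\le U$. Thus $(s,\Delta)$ is a type, and $a$ is a candidate of that type. Moreover, $m_t(a)\ge j+2\Delta$ for every $j\in I$.

*Case 2: $a$ issues a request of this type.* Then $G_t\le216\,\delta_t$, and Lemma 4 applies.

*Case 3: $a$ is ready but issues no alarm.* Here $[m_t(a)]_I=j_0+24\Delta$, while the output is below $j_0+12\Delta$. The alarm tournament therefore misses $a$.

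By (9) and (10), $M_t\gtrsim\varepsilon^2/(L\Lambda\Delta)$. Lemmas 1 and 3 bound the contribution of this type by
$$\lesssim s\Delta\cdot H\Big(\frac{L\Lambda}{\varepsilon^2\Delta}+\bar\mu\Big)\le H(L\Lambda\varepsilon^{-2}+\bar\mu).$$

*Case 4: $a$ is not ready and issues no probe.* The sentinel $\tilde a$ of its cell then has $f_t(\tilde a)<j$ for some level $j\in I$. It has the same deadline as $a$ and a price no higher, so $m_t(\tilde a)\ge m_t(a)\ge j+2\Delta$. Thus $\tilde a$ is $(j,\Delta)$-misplaced.

Since $\Psi_t(\tilde a)\ge s/2$, Step 4 gives
$$\pi_t(\tilde a)\Psi_t(\tilde a)\ge\frac{s\varepsilon}{40J^2L\Lambda\Delta}.$$
Apply Lemma 2(iii) to each of the $1/\Delta$ levels. This type contributes
$$\lesssim s\Delta\cdot\frac1\Delta\cdot H\Big(\frac{L\Lambda}{s\varepsilon\Delta}+\bar\mu\Big)\le H(L\Lambda\varepsilon^{-2}+\bar\mu).$$

Summing over the at most $J^2$ types completes the proof. ∎

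**Proof of Theorem 1.**

*Regret in the lattice model.* Put $E_t=\sum_a\pi_t(a)|\hat r_t(a)-r_t(a)|$. The probability assigned in Steps 3–5 contributes at most $55\varepsilon$ to the expected gap.

If $a$ issues the selected request, then $|\hat r_t(a)-r_t(a)|\le8E_t$. By (2), every offer $b$ that the request names satisfies
$$\hat V_t-r_t(b)\le216\,\delta_t+8E_t+3\Lambda\ell_t.$$
Therefore
$$r_t(a_t^*)-\sum_a\pi_t(a)r_t(a)\le G_t+C(\varepsilon+E_t+\delta_t+\Lambda\ell_t).$$
By Lemmas 2(i), 4, and EC.1, on $\Omega$ the sum over $t$ is
$$\lesssim\varepsilon T+L\Lambda H\varepsilon^{-2}+\Lambda R\,\Gamma\ \lesssim\ \Lambda R\big[(LH)^{1/3}T^{2/3}+\bar\mu H\big]. \tag{11}$$

*Reduction to the lattice model.* Take $(v^\circ,\Psi^\circ,c^\circ)$ in the rounded cover, with $v^\circ$ within $2\alpha$ of $v$ and the other components within $\alpha$ of the truth. Distinct lattice prices differ by at least $\alpha$, so $\Psi^\circ$ and $c^\circ$ are $(L_p+2)$-Lipschitz in price on $\mathcal A$.

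In case (a), let $D^\circ=D$. In case (b), let $D^\circ(z)=\mathbb E\,D(z-\nu_t)$. In both cases $D^\circ$ is nonincreasing, $L_D$-Lipschitz, and at least $D$. In case (b), truncating the posted price at $\underline p$ does not change the value of $D$, because $D$ equals one at and below $\underline p-v(x,\mu)$.

It follows that, for each chosen $a\in\mathcal A$, the means of the three feedback bits and the expected profit are within $O(\Lambda T^{-2})$ of their lattice values. Also $r_t(a)\ge r(x_t;a)-O(T^{-2})$. Rounding prices down to the coarse grid and applying (2) to $r$ gives
$$\sup_a r(x_t;a)\le r_t(a_t^*)+3\varepsilon+O(T^{-2}). \tag{12}$$

Using independent randomness, a bit with conditional mean $q$ can be converted into one with mean $q'$ by changing it with probability $|q-q'|$. Consider an auxiliary run in which each feedback bit is converted to its lattice mean before LAO receives it. The feedback in this run obeys the lattice model exactly. The run coincides with the real one unless some bit is changed, which has probability $O(\Lambda/T)$.

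In the auxiliary run, (11) and (12) bound the sum of conditional expected regrets. Azuma's inequality adds $O(\sqrt{T\log T})$ for the seller's randomization, with failure probability $1/T$. The theorem follows. ∎

### EC.5. Proof of Theorem 2

The statistical part uses the standard flat-revenue construction (Kleinberg and Leighton 2003, Bekci 2026), with the perturbation placed in the response probability.

**Instances.** Let $\tau=\lfloor T/n\rfloor\ge T/(2n)$. Present the contexts $x^i=i/n$, for $i=1,\dots,n$, in consecutive runs of $\tau$ periods. Any remaining periods have nonnegative regret and are ignored. Take $\mathcal P=[\frac12,1]$, $\theta=0$, and $D(z)=1/\max\{1,2z\}$, so that $pD(p)=\frac12$.

Call a deadline *long* if $\mu\ge\bar\mu/2$. There are $L'\ge L/2$ long deadlines. Divide $\mathcal P$ into $k\ge2$ equal bins. A *region* is a bin paired with a long deadline, so there are $A=kL'$ regions.

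Let $b(p)$ be the distance from $p$ to the nearest bin endpoint. Its maximum is $\beta=1/(4k)$. For $\iota\in\{1,\dots,A\}^n$, set
$$\Psi(x^i,a)=\tfrac12+b(p)\,\mathbb 1\{a\text{ is in region }\iota_i\}.$$
Independently of the valuation, let $d_t=\mu_t$ with this probability, and let $d_t=\mu_t+1$ otherwise. Then $c=\bar h\mu$ and $r=\Psi/2-\bar h\mu$. With $\bar h=\beta/(4\bar\mu)$, every offer outside region $\iota_i$ has regret at least $\beta/4$.

**Linear form.** Put $u_m=(\cos\frac{2\pi m}A,\sin\frac{2\pi m}A)$ and $\gamma=\cos\frac{2\pi}A$. Split $\mathbb R^{3n}$ into $n$ blocks, and let block $i$ of $\psi$ be $(u_{\iota_i},1)$. For $a$ in region $m$, let block $i$ of $h(x^i,a)$ be $b(p)(u_m,-\gamma)/(1-\gamma)$. All other feature entries are zero.

Then $h^\top\psi$ equals $b(p)$ in region $\iota_i$ and is nonpositive elsewhere. The links $g_\mu(z)=\frac12+\min\{z_+,\frac14\}$ and $c_\mu\equiv\mu$ give the instance above.

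**The statistical term.** Take $k=\max\{2,\lceil(\tau/L')^{1/3}\rceil\}$, and reveal all feedback immediately, which can only help the seller. Fix $i$ and the other coordinates of $\iota$.

Let $\mathbb P_m$ be the law of the observations through run $i$ when $\iota_i=m$. Let $\mathbb P_0$ be the law when context $i$ has no perturbation. Let $N_m$ count the offers in region $m$ during run $i$.

Only the law of $w_t$ differs between these instances, and $\mathrm{kl}(\frac12,\frac12+b)\le4\beta^2$ for $0\le b\le\beta\le\frac18$. Hence $\mathrm{KL}(\mathbb P_0\|\mathbb P_m)\le4\beta^2\,\mathbb E_0N_m$. The Pinsker and Cauchy–Schwarz inequalities give
$$\frac1A\sum_m\mathbb E_mN_m\le\frac\tau A+\tau\beta\sqrt{\frac{2\tau}A}\le\tau\Big(\frac12+\frac1{\sqrt8}\Big)\le\frac{7\tau}8.$$
For uniformly random $\iota$, expected regret is therefore at least $n\tau\beta/32\ge T/(256k)$. This is at least a constant times $\min\{T,(Ln)^{1/3}T^{2/3}\}$.

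**The delay term.** Take $k=2$ and uniformly random $\iota$. During the first $\min\{\tau,\lceil\bar\mu/2\rceil\}$ periods of run $i$, no long offer from that run has closed. The seller's information is thus independent of $\iota_i$, and each offer falls outside region $\iota_i$ with probability at least $1/2$.

Expected regret is then at least $n\min\{\tau,\bar\mu/2\}/64$, which is at least a constant times $\min\{T,\bar\mu n\}$.

Choose whichever of the two classes gives the larger bound. In both, $k\le2T$, so $\log|\mathcal F|=n\log A\le n\log(2LT)$. ∎
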